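\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\acc}{\bar\alpha}

\begin{document}
\title{Adaptive Metropolis-Hastings Sampling\\ using a History of Accepted States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how fast an adaptive independent Metropolis-Hastings
sampler learns its target when each accepted state enters the history only once,
as in the two-chain algorithm of Tran, Pitt and Kohn. Such a history is not a
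sample from the target. We prove that a normal proposal fitted to it nevertheless
converges to a normal target almost surely, without truncation of the parameters.
In every dimension the error has the exact order $n^{-(1/2-1/\pi)}$, and the
fitted covariance matrix is, to leading order, too small in exactly one random
direction. Flexible proposals can be much slower. With an exact fit the adaptation
is solved in closed form through Kingman's model of selection and mutation, and the
rejection rate decays as a power of $1/\log n$ in regular cases. A logarithmic
lower bound is also proved for the random algorithm with infinitely many components.

\medskip\noindent\textbf{Keywords.} Adaptive Markov chain Monte Carlo;
House-of-cards model; Independence sampler; Jump chain; Stochastic approximation.
\end{abstract}

\section{Introduction}

An adaptive independent Metropolis-Hastings sampler estimates the target density
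from its own output and uses the estimate as its next proposal. Every rejection
puts a repeated value in the output, and the repeats make estimation awkward. For
example, \citet{GK} report that they create degenerate clusters on which the EM
algorithm gets stuck. The two-chain algorithm of \citet{TPK} has no such repeats.
In its Step~2(a), a state is added to the history once, when the trial chain leaves
it, and the history is unchanged after a rejection.

The convergence theorems of \citet{TPK} concern the main chain and hold for any
history. They leave open whether the proposal becomes a good one. There is reason
for doubt, because a Metropolis-Hastings chain makes up for a rarely proposed
region by staying there longer, and this is exactly the information that the
history omits. Our article asks whether a proposal fitted to such a history
converges to the target, and at what rate.

The first and main contribution is a complete answer for a normal proposal and a
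normal target, given in Section~\ref{S:normal}. Standardize the target and let
$\Sigma_n$ be the covariance matrix fitted to a history of length $n$. Then, in
every dimension and from every nonsingular start,
\[
n^{1/2-1/\pi}\,(I-\Sigma_n)\to\xi\xi^\top\quad\text{almost surely},
\]
where $\xi$ is a nonzero random vector. The exponent is about $0.18$. Halving the
error eventually takes 45 times as many iterations, compared with 4 times as many
for a fit to independent draws.

The second contribution, in Section~\ref{S:exact}, is to solve the adaptation for
an arbitrary target when the fit is exact. The third, in Section~\ref{S:infinite},
is an almost sure logarithmic lower bound for proposals with infinitely many
components. Together they show that a richer family of proposals does not cure the
problem.

\citet{AM} fit an independent proposal by an on-line EM algorithm, \citet{AV} give
stability conditions for such recursions, and \citet{GRV} analyze perfect
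adaptation in continuous time. \citet{Brofos} and \citet{HR} obtain ergodicity and
error bounds for normalizing flow proposals. When a proposal is fitted to all the
iterates, the training data have the target as their invariant distribution
whatever the proposal is. That property is lost here. \citet{Holden} also record
each state once, but they add the rejected proposals and study the law of the
chain. We know of no earlier consistency result or rate for a proposal fitted to
the accepted states alone.

\citet{DR} and \citet{DL} study the chain of accepted states for a fixed proposal,
and we start from its known invariant density. \citet{Ferbach} study a related
feedback, in which a generative model is retrained on samples selected by a fixed
reward. In our setting the selection rule changes with the model.

Rates slower than $n^{-1/2}$ are familiar in stochastic approximation, where the
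exponent is an eigenvalue of the Jacobian of the mean field; see \citet{LP}. That
theory does not apply here, because our mean field is not differentiable at its
zero, a difficulty noted by \citet[Remark~5]{Renlund}. Its linear part is exactly
critical, and the exponent comes from a nonlinear eigenvalue problem. We use the
limit set method of \citet{Benaim}. We must also exclude convergence to unstable
sets, a problem treated by \citet{Pemantle}, \citet{BD} and \citet{BF}. We do this
directly, by applying an invariant cone argument to two copies of the algorithm.

\section{The adaptive sampling framework}\label{S:framework}

\subsection{Adaptive sampling algorithm}

We write $p$ for the target density and keep $\pi$ for the number. The target and
the proposals are positive, and $p(S)$ denotes the mass of a set $S$. We consider
the trial chain of \citet{TPK} with independent steps only, which is the final
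setting $\delta=1$ of their schedule without the occasional random walk steps. The
main chain uses the same proposals and does not affect them.

\medskip\noindent\textbf{Accepted-state adaptation.}
\begin{enumerate}
\item Fix an initial history $Y_0,\dots,Y_{n_0-1}$ and an initial state $Y_{n_0}$.
\item For $n=n_0,n_0+1,\dots$
\begin{itemize}
\item[(a)] Fit a density $q_n$ to the history $Y_0,\dots,Y_{n-1}$.
\item[(b)] Run the independent Metropolis-Hastings sampler with proposal $q_n$ from
$Y_n$ until a proposal is accepted, and call that proposal $Y_{n+1}$.
\end{itemize}
\end{enumerate}
Let $\cF_n=\sigma(Y_0,\dots,Y_n)$ and $\E_n=\E(\,\cdot\,|\cF_n)$. Note that $q_n$ is
$\cF_{n-1}$-measurable.

\subsection{The chain of accepted states}

For a proposal $q$ let $r=q/p$. The acceptance probability at $x$, the stationary
acceptance rate and the total variation error are
\[
\alpha_q(x)=\int\min\{r(x),r(z)\}p(z)\,dz,\qquad \acc(q)=\int\alpha_q\,p,\qquad
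\eps(q)=1-\int\min(p,q).
\]
For fixed $q$ the accepted states form a Markov chain whose transition density and
invariant density are \citep[Lemma~1]{DR}
\[
J_q(z|x)=\frac{p(z)\min\{r(x),r(z)\}}{\alpha_q(x)},\qquad
\Phi(q)(x)=\frac{p(x)\alpha_q(x)}{\acc(q)}.
\]
In the adaptive algorithm, $Y_{n+1}$ has density $J_{q_n}(\cdot|Y_n)$ given $\cF_n$.
Part~(i) of the next lemma is a variant of a minorization in \citet{DL}. All proofs
are in the Appendix.

\begin{lemma}[Bounds on the accepted-state kernel]\label{L:kernel}
For every $x$,
\begin{itemize}
\item[(i)] $J_q(z|x)\ge\min\{p(z),q(z)\}$, so $J_q(\cdot|x)$ is within $\eps(q)$ of
$p$ in total variation;
\item[(ii)] $J_q(z|x)\le\{q(z)+(1-r(x))_+\,p(z)\}/(1-\eps(q))$;
\item[(iii)] a nondecreasing function of $r$ has no larger mean under $J_q(\cdot|x)$
than under $q$.
\end{itemize}
\end{lemma}

\section{Normal proposals}\label{S:normal}

\subsection{Convergence result}

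Let $q_n=N(m_n,\Sigma_n)$, where $m_n$ and $\Sigma_n$ are the mean and covariance
matrix, with divisor $n$, of the history. The algorithm is affine invariant, so a
normal target may be taken to be standard.

\begin{theorem}[Exact learning rate]\label{T:normal}
Suppose that $p=N(0,I_d)$ with $d\ge1$ and that $\Sigma_{n_0}$ is nonsingular. Let
$\gamma=1/2-1/\pi$. There is a random vector $\xi$ such that, almost surely,
$\xi\ne0$ and
\[
n^\gamma(I-\Sigma_n)\to\xi\xi^\top,\qquad n^\gamma m_n\to0,\qquad
n^\gamma\{1-\acc(q_n)\}\to|\xi|^2/\pi .
\]
The number of iterations needed to reach $Y_n$, rejections included, is almost
surely $n(1+o(1))$.
\end{theorem}

In particular $p/q_n$ is unbounded for all large $n$, however overdispersed the
start. Freezing the proposal at any sufficiently late time therefore gives a
sampler that is not geometrically ergodic \citep{MT}.

The constant can be seen in one dimension. If $q=N(0,\sigma^2)$, integration in
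polar coordinates shows that $\Phi(q)$ has variance
\[
\frac{1+\sigma^2}{2}-\frac{\sigma\,|1-\sigma^2|}{2(1+\sigma^2)\arctan\min(\sigma,1/\sigma)}.
\]
Near $\sigma=1$ the accepted states retain the fraction $1/2-1/\pi$ of an excess of
variance, but the fraction $1/2+1/\pi$ of a deficit. Theorem~\ref{T:normal} shows
that sampling noise always creates a deficit, that one direction takes it over, and
that estimating the mean does not change the rate.

\subsection{The mean field}

Let $s(x)=(\sqrt2\,x,\ I-xx^\top)$. We index $q_\theta=N(m,\Sigma)$ by the mean of $s$,
\[
\theta=(b,A)=(\sqrt2\,m,\ I-\Sigma-mm^\top),
\]
and use the inner product with $|\theta|^2=(|b|^2+\tr A^2)/2$. Then $p=q_0$, the
statistic $s$ has identity covariance under $p$, and the fitted parameter is
$\theta_n=n^{-1}\sum_{j<n}s(Y_j)$. With $X$ and $Y$ independent draws from $p$, define
\[
h(\theta)=\int s\,\Phi(q_\theta),\qquad
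F(\theta)=-\tfrac12\,\E\big[s(X)\,|\langle\theta,s(X)-s(Y)\rangle|\big].
\]
For $\theta=(b,A)\ne0$ let $R_u=(I+u^2A^2)^{-1}$,
$L(u)=(\det R_u)^{1/2}\exp(-u^2b^\top R_ub/2)$, and
\[
\psi(a)=\frac1\pi\int_0^\infty\frac{aL(u)}{1+u^2a^2}\,du,\qquad
\chi(a)=\frac1{2\pi}\int_0^\infty\frac{(1-u^2a^2)L(u)}{(1+u^2a^2)^2}\,du .
\]
The functions $\psi$ and $\chi$ depend on $\theta$ through $L$.

\begin{lemma}[Properties of the mean field]\label{L:field}\leavevmode
\begin{itemize}
\item[(i)] $F$ is Lipschitz and positively homogeneous, and $|F(\theta)|<|\theta|/2$
for $\theta\ne0$. $F$ is $C^1$ away from $0$, $h$ is $C^1$ in a punctured
neighborhood of $0$, and as $\theta\to0$,
\[
h(\theta)=\theta/2+F(\theta)+O(|\theta|^2),\qquad Dh(\theta)=I/2+DF(\theta)+o(1).
\]
\item[(ii)] The components of $F$ are $F_b=\psi(A)b$ and
\[
F_A=A\psi(A)+\frac1{2\pi}\int_0^\infty L(u)\big(R_ubb^\top R_u-u^2AR_ubb^\top R_uA\big)\,du .
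\]
The function $\psi$ is odd and strictly increasing. If $Av=av$ and $|v|=1$, then
\begin{equation}\label{e:diag}
v^\top F_Av=a\psi(a)+(v^\top b)^2\chi(a),
\end{equation}
where the last term is positive if $v^\top b\ne0$ and is read as zero otherwise.
Hence $\tr F_A>0$ for $\theta\ne0$.
\item[(iii)] Let $\Pi$ be an orthogonal projection of rank $k\ge1$. Then
\[
F(0,\Pi)=\kappa_k\,(0,\Pi),\qquad \kappa_k=\frac1\pi\int_0^\infty(1+u^2)^{-1-k/2}\,du,
\]
so that $\kappa_1=1/\pi$. The derivative $DF(0,\Pi)$ vanishes on
$\{(b,A):\Pi b=0,\ \Pi A=0\}$, is multiplication by some $\kappa_k^+>\kappa_k$ on
$\cU_\Pi=\{(0,A):A=\Pi A\Pi,\ \tr A=0\}$, and is multiplication by $\kappa_k$ on the
orthogonal complement of these two spaces.
\end{itemize}
\end{lemma}

In the time $t=\log n$, the term $\theta/2$ cancels from the drift of
$\sqrt n\,\theta_n$ and leaves $F$. The proof of Theorem~\ref{T:normal} shows in turn
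that $\theta_n\to0$, that $\sqrt n\,\theta_n$ escapes to infinity, that it aligns
with the projections of some rank $k$, and that $k=1$, the only rank for which the
unstable space $\cU_\Pi$ is trivial.

\section{Flexible proposals}

\subsection{Exact fitting}\label{S:exact}

We now let the target be arbitrary and remove the estimation error, so that a batch
of accepted states generated with proposal $q$ reveals $\Phi(q)$ exactly. Let $g_0$
be the initial proposal and $r_0=g_0/p$. The level sets $\{r_0>t\}$ are known to
govern the spectrum of the independence sampler \citep{Liu,ST}. They are nested, so
we can label each by its mass $w$ under $p$. Let $p_w$ be $p$ conditioned on the
level set of mass $w>0$. For a probability measure $\mu$ on these masses put
$q^\mu=\int p_w\,\mu(dw)$. Since $r_0=\int_0^\infty1\{r_0>t\}\,dt$, we have
$g_0=q^{\mu_0}$, where $\mu_0$ is the image of the measure $p(r_0>t)\,dt$ on
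$(0,\infty)$ under $t\mapsto p(r_0>t)$.

\begin{lemma}[Acceptance as selection]\label{L:selection}
We have $\acc(q^\mu)=\int w\,\mu(dw)$ and $\Phi(q^\mu)=q^{\mu^+}$, where
$\mu^+(dw)=w\,\mu(dw)/\acc(q^\mu)$.
\end{lemma}

Refitting to the latest batch with a defensive weight $\beta$, that is,
$g_{n+1}=\beta g_0+(1-\beta)\Phi(g_n)$, therefore gives $g_n=q^{\mu_n}$ with
\[
\mu_{n+1}(dw)=\beta\mu_0(dw)+(1-\beta)\frac{w\,\mu_n(dw)}{\int w\,d\mu_n}.
\]
This is the house-of-cards model of \citet{Kingman}. The defensive component is the
mutation and the acceptance rate is the mean fitness. The analogue of the algorithm
in Section~\ref{S:framework} pools all the batches,
\begin{equation}\label{e:pooled}
g_{n+1}=\frac{(n+1)g_n+\Phi(g_n)}{n+2}.
\end{equation}
If the repeats were kept, $\Phi(g_n)$ would be replaced by $p$ and the rejection rate
would be $O(1/n)$.

\begin{theorem}[Rejection rate with exact fitting]\label{T:exact}
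Let $g_n$ follow \eqref{e:pooled} and let $c$ be the essential infimum of $r_0$.
\begin{itemize}
\item[(i)] Suppose that $p(r_0\le c+x)\sim(x/C)^{1/\nu}$ as $x\downarrow0$, with
$C,\nu>0$. Then
\[
1-\acc(g_n)\sim\frac{\nu}{\log n}\ \text{ if }c=0,\qquad
1-\acc(g_n)\sim\frac{C\nu\,\Gamma(\nu+1)}{c\,(\log n)^{1+\nu}}\ \text{ if }c>0 .
\]
\item[(ii)] Suppose that $r_0$ takes finitely many values and $u_1=p(r_0=c)<1$. Then
$1-\acc(g_n)$ has the exact order $n^{-u_1}$.
\end{itemize}
\end{theorem}

For continuous $p$ on $\R^d$ and a smooth $r_0$ with a unique, well separated and
nondegenerate minimum, Part~(i) gives the order $(\log n)^{-1-2/d}$. Part~(ii) covers
a mixture of disjoint modes with correct shapes and incorrect weights. The exponent
is then the target mass of the most under-weighted modes.

\subsection{Infinitely many components}\label{S:infinite}

In Theorem~\ref{T:exact} the error that decays slowly is that of $g_0$. In the random
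algorithm of Section~\ref{S:framework}, sampling noise supplies such an error. Let
$N_n(S)$ be the number of $Y_0,\dots,Y_{n-1}$ that lie in $S$.

\begin{theorem}[Logarithmic lower bound]\label{T:lower}
Suppose that there are numbers $\beta_n\ge0$ with $\sum\beta_n/n<\infty$, and
infinitely many disjoint sets $S$ with $p(S)>0$, each of which satisfies
\begin{equation}\label{e:cells}
q_n(S)\le N_n(S)/n+\beta_n\,p(S)\quad\text{for all }n\ge n_0 .
\end{equation}
Let $e_n\downarrow0$ be deterministic with $\sum e_n/n<\infty$. Then, almost surely,
$1-\acc(q_n)\ge\eps(q_n)>e_n$ infinitely often.
\end{theorem}

We may take $e_n=(\log n)^{-1-\eta}$ for any $\eta>0$. Condition \eqref{e:cells} holds
for any estimator that gives the cells of a fixed infinite partition their observed
frequencies, whatever shapes it uses within the cells. It still holds after mixing
in, with weight $n^{-\eta}$, a defensive density bounded by a multiple of $p$, even
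$p$ itself.

\section{Discussion}

A history without repeats loses the holding times, and our results measure the
cost. A normal fit remains consistent, but its error is eventually a systematic
underdispersion, much larger than the sampling error. With flexible proposals the
learning can be logarithmically slow. This suggests keeping the holding times as
weights in the fit, possibly in the Rao-Blackwellized form of \citet{DR}. None of
this affects the validity of the main chain of \citet{TPK}.

Three extensions are not treated here. The first is to mixtures of $t$ densities
fitted by Variational Approximation. The second is to a fixed defensive weight in
Theorem~\ref{T:normal}, which moves the limit away from the point where the mean
field is not differentiable, and to defensive densities too heavy-tailed for
\eqref{e:cells}. The third is to correlated reversible steps, which change $\Phi$
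and may change the exponent.

\section*{Appendix}

Below, $C$ is a large constant and $\eta$ a small positive constant, and both may
change from line to line. We write $r_n=q_n/p$.

\begin{proof}[Proof of Lemma~\ref{L:kernel}]
Put $c=r(x)$. Checking cases gives
\[
(1\wedge c)(1\wedge r)\le c\wedge r\le(1\wedge c)\{r+(1-c)_+\}.
\]
The first inequality and $\int rp=1$ give
\begin{equation}\label{e:alpha}
(1\wedge c)(1-\eps(q))\le\alpha_q(x)\le1\wedge c .
\end{equation}
Parts (i) and (ii) follow by division. The ratio $J_q(\cdot|x)/q$ is proportional to
$1\wedge(c/r)$, which is nonincreasing in $r$, so (iii) is Chebyshev's association
inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:field}]
(i) Let $T=\langle\theta,s(X)-s(Y)\rangle$. For $\theta\ne0$ we have $T\ne0$ almost
surely, so the regularity of $F$ follows by dominated convergence. By symmetry,
\begin{equation}\label{e:sym}
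F(\theta)=-\tfrac14\,\E\big[(s(X)+s(Y))\,|T|\big].
\end{equation}
The vector $s(X)+s(Y)$ has mean zero and covariance $2I$, and
$\operatorname{Var}|T|<\E T^2=2|\theta|^2$. The Cauchy-Schwarz inequality gives
$|F(\theta)|<|\theta|/2$.

The ratio $r_\theta=q_\theta/p$ is proportional to $\exp\langle\vartheta,s\rangle$, where
the natural parameter is $\vartheta=\theta+O(|\theta|^2)$. Near $\theta=0$, $r_\theta(x)$
and its first two derivatives in $\theta$ are bounded by $Ce^{|x|^2/8}$, and the
gradient at $0$ is $s(x)$. Now
\[
h(\theta)=\frac{\E[s(X)\min\{r_\theta(X),r_\theta(Y)\}]}{\E\min\{r_\theta(X),r_\theta(Y)\}},
\]
and the identity $2\min(a,a')=a+a'-|a-a'|$ gives the expansion of $h$. Ties have
probability zero when $\theta\ne0$. The numerator thus has derivative
$\E[s(X)\otimes\nabla r_\theta(X_\vartheta)]$, where $X_\vartheta$ is whichever of $X,Y$
has the smaller $\langle\vartheta,s\rangle$. If $\theta\to0$ and $\theta/|\theta|\to e$,
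this tends to $\E[s(X)\otimes s(X_e)]=I/2+DF(e)$. The denominator tends to $1$ and has
bounded derivative, while the numerator tends to $0$. This proves the expansion of $Dh$.

(ii) Let $X_\pm=(X\pm Y)/\sqrt2$, which are independent standard normal vectors, and
let $w=b-AX_+$. Then $T=X_-^\top w$ and
$s(X)+s(Y)=(2X_+,\ 2I-X_+X_+^\top-X_-X_-^\top)$. Substituting
$|T|=(2/\pi)\int_0^\infty(1-\cos uT)u^{-2}\,du$ in \eqref{e:sym} gives
\[
F(\theta)=\frac1{2\pi}\int_0^\infty\E\big[(s(X)+s(Y))\cos uT\big]\frac{du}{u^2}.
\]
Given $X_+$, the means of $\cos uT$ and $(I-X_-X_-^\top)\cos uT$ are $e^{-u^2|w|^2/2}$
and $u^2ww^\top e^{-u^2|w|^2/2}$. The weight $e^{-u^2|w|^2/2}$ has mean $L(u)$. After
tilting by it, $X_+\sim N(u^2AR_ub,R_u)$ and $w\sim N(R_ub,A^2R_u)$. Since
$I-R_u=u^2A^2R_u$, the expectation in the integral equals
\[
u^2L(u)\big(2AR_ub,\ \ 2A^2R_u+R_ubb^\top R_u-u^2AR_ubb^\top R_uA\big).
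\]
This proves the formulas for $F_b$ and $F_A$, and \eqref{e:diag}. The function $L$
decreases strictly from $1$ to $0$. For $a>0$,
\begin{equation}\label{e:psi}
\psi(a)=\frac1\pi\int_0^\infty\frac{L(u/a)}{1+u^2}\,du ,
\end{equation}
so $\psi'(a)>0$ and $\psi(0+)=0$. Integration by parts gives
$2\pi\chi(a)=-\int_0^\infty uL'(u)(1+u^2a^2)^{-1}du>0$. There is no boundary term even
if $a=0$, because $L$ then has Gaussian decay when $v^\top b\ne0$.

(iii) At $(0,\Pi)$ we have $L(u)=(1+u^2)^{-k/2}$ and $\psi(1)=\kappa_k$. Since $F_A$ is
even in $b$ and $F_b(0,A)=0$, the derivative does not mix $b$ and $A$. On $b$ it acts as
$\psi(\Pi)=\kappa_k\Pi$. The direction $\Pi$ and the off-diagonal blocks of $A$ are
tangent to the cone
\[
\cC_k=\{(0,\lambda\Pi):\lambda>0,\ \Pi\text{ an orthogonal projection of rank }k\},
\]
on which $F(\theta)=\kappa_k\theta$. Next perturb the zero eigenvalues of $\Pi$ to
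$\delta x_i$. Then $L$ is even in $\delta$ and $\delta x_i\psi(\delta x_i)=o(\delta)$, so
the derivative is zero. Finally perturb the unit eigenvalues to $1+\delta x_i$ with
$\sum x_i=0$. Then $\log L$ changes by $O(\delta^2)$ uniformly in $u$, so the derivative
is multiplication by $\kappa_k^+=\psi(1)+\psi'(1)$.
\end{proof}

The next four lemmas are under the assumptions of Theorem~\ref{T:normal}.

\begin{lemma}[Consistency]\label{L:consistency}
Almost surely, $\theta_n\to0$ and $|Y_n|^2=O(\log n)$.
\end{lemma}

\begin{proof}
Let $M_n=n^{-1}\sum_{j<n}|Y_j|^2$, $Q_n(y)=(y-m_n)^\top\Sigma_n^{-1}(y-m_n)$ and
$\ell_n(y)=|y|^2-Q_n(y)$. The function $\ell_n$ equals $2\log r_n$ up to a constant,
and has mean $M_n-d$ under $q_n$.

\emph{Step 1: the second moment.} The conditional density $f$ of $Y_{n+1}$ is
proportional to $\min(q_n,cp)$ with $c=r_n(Y_n)$, so $\phi=-\log f$ is convex.
Convexity and integration by parts give
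\[
\E_n\{\phi(Y_{n+1})-\phi(m_n)\}\le\E_n\{\nabla\phi(Y_{n+1})^\top(Y_{n+1}-m_n)\}=d .
\]
If $q_n(m_n)\le cp(m_n)$, then $\phi(y)-\phi(m_n)\ge Q_n(y)/2$. Hence
$\E_nQ_n(Y_{n+1})\le2d$, while $\E_n\ell_n(Y_{n+1})\le M_n-d$ by
Lemma~\ref{L:kernel}(iii). Otherwise $\phi(y)-\phi(m_n)\ge(|y|^2-|m_n|^2)/2$. In both
cases
\[
\E_n|Y_{n+1}|^2\le M_n+2d .
\]
Thus $\E M_{n+2}\le\max(\E M_n,\E M_{n+1})+2d/(n+2)$, and $\E M_n=O(\log n)$. Markov's
inequality along powers of two and the monotonicity of $nM_n$ give $M_n=O(\log^3n)$
almost surely. A log-concave vector satisfies $\E|Y|^4\le C(\E|Y|^2)^2$ \citep{Borell},
so also $\E_n|Y_{n+1}|^4\le C(1+M_n)^2$.

\emph{Step 2: an almost supermartingale.} Let $V_n=M_n-d-\log\det\Sigma_n\ge0$, which
is twice the Kullback-Leibler divergence of $q_n$ from $p$. Let
$G_n=\sum_{j<n}\tilde Y_j\tilde Y_j^\top$, where $\tilde y=(1,y^\top)^\top$. Then
$\det G_n=n^{d+1}\det\Sigma_n$ and $\tilde y^\top G_n^{-1}\tilde y=(1+Q_n(y))/n$. With
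$l_n=(1+Q_n(Y_n))/n$ we have $\det G_{n+1}=(1+l_n)\det G_n$ and
$G_{n+1}\preceq(1+l_n)G_n$. Consequently
\[
V_{n+1}-V_n\le\frac{|Y_n|^2-M_n}{n+1}+\frac{d+1}n-\log(1+l_n),\qquad
l_n\ge\frac{1+Q_{n-1}(Y_n)}{n(1+l_{n-1})}.
\]
For $x,l\ge0$ and $0<k\le1$,
\[
(1-k)\log(1+l)\ge(l\wedge k)-2k^2,\qquad
\frac{x}{1+l}\wedge k\ge(x\wedge k)-k\log(1+l).
\]
Apply these with $k=n^{-3/4}$, and put $K=n^{1/4}-1$. The nonnegative,
$\cF_{n-1}$-measurable variables
$U_n=V_n+n^{-3/4}\log(1+l_{n-1})+M_{n-1}/n$ then satisfy
\[
U_{n+1}-U_n\le\frac{|Y_n|^2-(Q_{n-1}(Y_n)\wedge K)-(M_{n-1}-d)}{n}+2n^{-3/2}.
\]
Let $\ell^K=\max(\ell_{n-1},-K/2)$. We have
\[
|y|^2-(Q_{n-1}(y)\wedge K)\le\ell^K(y)+|y|^4/K,\qquad
0\le\ell^K-\ell_{n-1}\le Q_{n-1}^2/K .
\]
It follows that
\[
\E_{n-1}U_{n+1}\le U_n-D_n/n+C(1+M_{n-1})^2n^{-5/4},
\]
where $D_n=\int\ell^Kq_{n-1}-\E_{n-1}\ell^K(Y_n)$ is nonnegative by
Lemma~\ref{L:kernel}(iii). The last term is almost surely summable. By the almost
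supermartingale theorem of \citet{RS}, $U_n$ converges and $\sum D_n/n<\infty$ almost
surely.

\emph{Step 3: the limit.} Since $V_n$ is bounded, $(m_n,\Sigma_n)$ stays in a random
compact set of nonsingular parameters. Lemma~\ref{L:kernel}(ii) and the conditional
Borel-Cantelli lemma give $|Y_n|^2=O(\log n)$. Therefore $U_n-V_n\to0$ and $V_n$
converges. Also $D_{n+1}=D(\theta_n,Y_n)+O(n^{-1/4})$, where
\[
D(\theta,x)=2\int\{q_\theta(z)-J_{q_\theta}(z|x)\}\log r_\theta(z)\,dz\ge0 .
\]
The function $D$ is continuous, and it is positive unless $x$ maximizes $r_\theta$. By
Lemma~\ref{L:kernel}(i), the conditional densities of the $Y_n$ are bounded below on the
unit ball. As $\theta_n$ is $\cF_{n-1}$-measurable, L\'evy's extension of the
Borel-Cantelli lemma turns $\sum D(\theta_n,Y_n)/n<\infty$ into
\[
\sum_n\frac1n\int_{|x|\le1}\{D(\theta_n,x)\wedge1\}\,dx<\infty .
\]
The integral is continuous in $\theta$ and vanishes only at $0$. Hence a subsequence of
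$\theta_n$ tends to $0$, and so $V_n\to0$.
\end{proof}

By Lemma~\ref{L:kernel}(i) we can enlarge the filtration to carry standard normal vectors
$Z_j$, $j>n_0$, such that $Z_{n+1}$ is independent of $\cF_n$ and
$\Prob(Y_{n+1}\ne Z_{n+1}|\cF_n)\le\eps(q_n)$. For $t\ge\log n_0$ and
$n=\lfloor e^t\rfloor$, define
\[
z(t)=\sqrt n\,\theta_n,\qquad F_t(z)=\sqrt n\,h(z/\sqrt n)-z/2,\qquad
B(t)=\sum_{n_0<j\le n}j^{-1/2}s(Z_j).
\]

\begin{lemma}[Reduction to independent noise]\label{L:noise}
Almost surely, $\theta_n=O(n^{-\eta})$ and
\begin{equation}\label{e:sde}
z(t)=\int_{\log n_0}^tF_u(z(u))\,du+B(t)+\rho(t),
\end{equation}
where $\rho(t)$ converges as $t\to\infty$. In addition,
$F_t(z(t))=F(z(t))+O(e^{-\eta t}|z(t)|)$.
\end{lemma}

\begin{proof}
We use the Poisson equation, as in \citet{AM}. Let $\theta$ lie in a small ball around
$0$, write $J_\theta$ for the kernel $J_{q_\theta}$, and let $W(x)=1+|x|^2$ and
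$\|f\|=\sup|f|/W$. By Lemma~\ref{L:kernel}(ii), each moment of $J_\theta(\cdot|x)$ is
bounded uniformly in $\theta$ and $x$. Since $\eps(q_\theta)\le C|\theta|$,
Lemma~\ref{L:kernel}(i) and the Cauchy-Schwarz inequality give
\[
\sup_x\Big|J_\theta f(x)-\int fp\Big|\le C|\theta|^{1/2}\|f\|.
\]
So $J_\theta$ has norm at most $1/2$ on functions modulo constants. Moreover
$\log J_\theta(z|x)$ is Lipschitz in $\theta$ with constant $C\{W(x)+W(z)\}$, so
$\theta\mapsto J_\theta$ is Lipschitz in operator norm. The Neumann series and the
resolvent identity yield functions $H_\theta$ with $\int H_\theta\,p=0$ and
\[
H_\theta-J_\theta H_\theta=s-h(\theta),\qquad
\|H_\theta-H_{\theta'}\|\le C|\theta-\theta'|,\qquad
\sup|H_\theta-s|\le C|\theta|^{1/2}.
\]
Write $H_n=H_{\theta_n}$. Let
$\zeta_{n+1}=H_n(Y_{n+1})-J_{\theta_n}H_n(Y_n)-s(Z_{n+1})$ if $\theta_n$ is in the ball,
and $\zeta_{n+1}=0$ otherwise. These are martingale differences, and the coupling gives
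$\E_n|\zeta_{n+1}|^2\le C(|\theta_n|^{1/2}\wedge1)$. By Lemma~\ref{L:consistency},
$\theta_{n+1}-\theta_n=O(n^{-1}\log n)$, and for large $n$,
\begin{equation}\label{e:poisson}
s(Y_n)-h(\theta_n)=s(Z_{n+1})+\zeta_{n+1}+H_n(Y_n)-H_{n+1}(Y_{n+1})+O(n^{-1}\log^2n).
\end{equation}
The partial sums of \eqref{e:poisson} are $O(n^{2/3})$ by the martingale strong law. By
Lemma~\ref{L:field}(i), $|h(\theta)|\le(1-\eta)|\theta|$ near $0$, and we may take
$\eta<1/3$. Thus
\[
n|\theta_n|\le(1-\eta)\sum_{n_0\le j<n}|\theta_j|+O(n^{2/3}),
\]
and Gronwall's inequality gives $\theta_n=O(n^{-\eta})$.

It follows that $\sum n^{-1/2}\zeta_{n+1}$ converges. By \eqref{e:poisson} and summation
by parts, so does $\sum n^{-1/2}\{s(Y_n)-h(\theta_n)-s(Z_{n+1})\}$. Summing
\[
\sqrt{n+1}\,\theta_{n+1}-\sqrt n\,\theta_n=n^{-1/2}\{s(Y_n)-\theta_n/2\}+O(n^{-3/2}\log n)
\]
now gives \eqref{e:sde}. The last claim follows from Lemma~\ref{L:field}(i).
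\end{proof}

\begin{lemma}[Escape and alignment]\label{L:escape}
Almost surely, $|z(t)|\ge e^{\eta t}$ for large $t$, and there is a random
$k\in\{1,\dots,d\}$ such that $\operatorname{dist}(z(t),\cC_k)=o(|z(t)|)$. Moreover
$z(t+u)=e^{\kappa_ku}z(t)+o(|z(t)|)$ uniformly for $u\in[0,1]$.
\end{lemma}

\begin{proof}
Let $\tau(b,A)=\tr A$ and $\tau_t=\tau(z(t))$. By Lemma~\ref{L:field}(ii) and homogeneity,
$\tau(F(z))$ is at least a positive multiple of $|z|$. So there is a constant $c>0$ such
that, eventually and for both signs,
\[
d\tau_t\ge\pm c\,\tau_t\,dt+d\tau(B+\rho)(t).
\]
Integrate the inequality with the minus sign up to time $t$, and the one with the plus
sign from $t$ onwards. The terms in $\rho$ are $o(1)$ after integration by parts, because
$\rho$ converges. We obtain
\[
\liminf_{u\to\infty}e^{-c(u-t)}\tau_u\ge S(t)+o(1),\qquad
S(t)=\sum_{j>n_0}e^{-c|t-\log j|}j^{-1/2}(d-|Z_j|^2).
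\]
By Lindeberg's theorem, $S(t)$ converges in law to $N(0,2d/c)$. The tail event
$\{\limsup_{t\in\mathbb N}S(t)\ge1\}$ therefore has positive probability, and hence
probability one. So $\liminf e^{-cu}\tau_u>0$, which proves the first claim.

Since $B(t)=O(t)$ almost surely, the absolutely continuous path $y=z-B-\rho$ satisfies
\begin{equation}\label{e:ode}
\dot y=F(y)+O(e^{-\eta t}|y|),\qquad z-y=O(e^{-\eta t}|y|).
\end{equation}
Every sequence $t_j\to\infty$ thus has a subsequence along which $y(t_j+\cdot)/|y(t_j)|$
converges locally uniformly to a nonzero solution of $\dot x=F(x)$ on $\R$. Call these
limit solutions. The set $\Omega$ of limit points of $y/|y|$ is compact, and it contains
the direction of each limit solution at every time. Along a limit solution, $\tau$ is
nonnegative and strictly increasing, and so it is positive. Hence the largest eigenvalue
$\lambda$ of $A$ is positive on $\Omega$.

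Along a limit solution $\lambda$ is locally Lipschitz. Wherever it is differentiable,
$\dot\lambda=v^\top F_Av$ for every unit vector $v$ in the top eigenspace, so
$(\log\lambda)^{\textstyle\cdot}\ge\psi(\lambda)$ by \eqref{e:diag}. If $b\ne0$, then
$(\log|b|)^{\textstyle\cdot}=b^\top\psi(A)b/|b|^2\le\psi(\lambda)$. The second inequality
is strict unless $b$ lies in the top eigenspace, and in that case the first is strict, as
we see by taking $v=b/|b|$. So $|b|/\lambda$ is strictly decreasing while $b\ne0$.
Following a limit solution backwards from a point that maximizes $|b|/\lambda$ over
$\Omega$ shows that $b=0$ on $\Omega$.

When $b=0$ the eigenvectors of $A$ do not move, and each eigenvalue satisfies
$\dot a=a\psi(a)$. Hence $\Lambda=\tr(A^2)/\lambda^2$ decreases strictly along a limit
solution, unless the solution lies in some $\cC_k$, where $\Lambda=k$. The bounded
sequence $\Lambda_j=\Lambda(y(j))$ therefore has $\limsup(\Lambda_{j+1}-\Lambda_j)\le0$.
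If it did not converge, there would be a non-integer $x$ with
$\Lambda_j\le x<\Lambda_{j+1}$ infinitely often. This would produce a limit solution with
$\Lambda=x$ at times $0$ and $1$, which is impossible. So $\Lambda_j$ converges, its limit
is an integer $k$, and all limit solutions lie in $\cC_k$, where $F(x)=\kappa_kx$.
\end{proof}

\begin{lemma}[Selection of a single direction]\label{L:rank}
In Lemma~\ref{L:escape}, $k=1$ almost surely.
\end{lemma}

\begin{proof}
Suppose that some $k\ge2$ occurs with positive probability, and fix
$\kappa'\in(\kappa_k,\kappa_k^+)$. In this proof $C$ depends only on $d$. We choose a small
$\sigma>0$ first, then a large $K$, and then let $n$ be large.

Let $\Pi_t$ be the projection on $k$ leading eigenvectors of the matrix part of $z(t)$.
For a large deterministic $t_*$, there is positive probability for the event $\cB$ that,
for all $t\ge t_*$,
\begin{itemize}
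\item[(a)] $z(t)$ is within $\sigma^2|z(t)|$ of a positive multiple of $(0,\Pi_t)$;
\item[(b)] $|z(t+u)-e^{\kappa_ku}z(t)|\le\sigma^2|z(t)|$ for $0\le u\le1$;
\item[(c)] $t\le|z(t)|\le e^{(1-\eta)t/2}$ and $|\rho(t)-\rho(t_*)|\le1$.
\end{itemize}
Let $t_0=\log n\ge t_*$. Continue the algorithm from $\cF_n$ twice, conditionally
independently, and mark the second copy with a tilde. We show that, with conditional
probability at least some $p_0>0$ not depending on $n$, the two copies are not both in
$\cB$. Then $\Prob(\cB|\cF_n)^2\le1-p_0$ for all large $n$, which contradicts L\'evy's
zero-one law.

Choose an $\cF_n$-measurable unit vector $e\in\cU_{\Pi_{t_0}}$, which is possible because
$k\ge2$. Let $\widehat B(u)=(B-\widetilde B)(t_0+u)$. Consider the event that
$|\widehat B(u)-Kue|\le1$ on $[0,1]$ and that, for each $j\ge1$, the oscillation of
$\widehat B$ on $[j,j+1]$ is at most $Cj$. By Donsker's theorem and the full support of
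Wiener measure, the first requirement has conditional probability bounded below for large
$n$, uniformly in $e$ by compactness. The second is independent of the first, and it has
probability at least $1/2$ for large $C$ by Kolmogorov's inequality. This defines $p_0$.
Assume that this event occurs and that both copies are in $\cB$.

Put $\Delta(u)=(z-\tilde z)(t_0+u)$, $\Delta_j=\Delta(j)$ and $z_j=z(t_0+j)$. Let
$D_j=DF(0,\Pi_{t_0+j})$, and let $P_j$ be the orthogonal projection on
$\cU_{\Pi_{t_0+j}}$. By (a) and (b), $\|P_{j+1}-P_j\|\le C\sigma^2$. By \eqref{e:sde}
and (c),
\[
\Big|\Delta(u)-\int_{t_0}^{t_0+u}\{F_t(z(t))-F_t(\tilde z(t))\}\,dt-\widehat B(u)\Big|\le2 .
\]
By Lemma~\ref{L:field}(i), the $F_t$ are uniformly Lipschitz on the balls
$|z|\le e^{(1-\eta)t/2}$, and $DF_t-DF\to0$ uniformly there away from the origin.
Gronwall's inequality bounds $|\Delta|$ by $CK$ on $[0,1]$, and by $C(|\Delta_j|+j)$ on
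$[j,j+1]$ for $j\ge1$. If this bound is at most $C\sigma|z_j|$, the segment from $z$ to
$\tilde z$ stays within an angle $C\sigma$ of $(0,\Pi_{t_0+j})$ during that interval. On
the segment we then have $\|DF_t-D_j\|\le\omega$ for large $n$, where
$\omega=\omega(\sigma)\ge\sigma$ tends to zero with $\sigma$. For $j=0$ the condition holds
by (c). Variation of constants gives
\begin{align*}
\Big|\Delta_1-\frac{e^{\kappa_k^+}-1}{\kappa_k^+}\,Ke\Big|&\le C\omega K+C,\\
|\Delta_{j+1}-e^{D_j}\Delta_j|&\le C\omega|\Delta_j|+Cj
\qquad\text{if }1\le j\le|\Delta_j|\le\sigma|z_j| .
\end{align*}

Take $K$ so large that $j\le\omega Ke^{\kappa'(j-1)}/2$ for all $j\ge1$. We claim that, up
to and including the first $j$ with $|\Delta_j|>\sigma|z_j|$,
\begin{equation}\label{e:cone}
|(I-P_j)\Delta_j|\le|P_j\Delta_j|\quad\text{and}\quad|P_j\Delta_j|\ge Ke^{\kappa'(j-1)}/2 .
\end{equation}
For small $\sigma$ this holds at $j=1$. If it holds at $j$ and $|\Delta_j|\le\sigma|z_j|$,
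then $j\le\omega|\Delta_j|$, and Lemma~\ref{L:field}(iii) gives
\[
|P_{j+1}\Delta_{j+1}|\ge(e^{\kappa_k^+}-C\omega)|P_j\Delta_j|,\qquad
|(I-P_{j+1})\Delta_{j+1}|\le(e^{\kappa_k}+C\omega)|P_j\Delta_j| .
\]
This proves \eqref{e:cone} for small $\sigma$. By (b), $|z_j|$ grows by a factor of at most
$e^{\kappa_k}+\sigma^2<e^{\kappa'}$ at each step. So there is indeed a first $j$ with
$|\Delta_j|>\sigma|z_j|$, and $j\ge2$ because $n$ is large. At this $j$,
\begin{equation}\label{e:exit}
|\Delta_j|\le C\sigma|z_j|\quad\text{and}\quad|P_j\Delta_j|\ge\sigma|z_j|/\sqrt2 .
\end{equation}

Write $\Pi$ and $\widetilde\Pi$ for the projections of the two copies at time $t_0+j$. By
(a) and the first part of \eqref{e:exit}, $\|\Pi-\widetilde\Pi\|\le C\sigma$. The identity
$\Pi\widetilde\Pi\Pi=\Pi-\Pi(\Pi-\widetilde\Pi)^2\Pi$ shows that
$|P_j(0,\widetilde\Pi)|\le C\sigma^2$, while $P_j(0,\Pi)=0$. Using (a) again,
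$|P_j\Delta_j|\le C\sigma^2|z_j|$. For small $\sigma$ this contradicts \eqref{e:exit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:normal}]
By Lemmas~\ref{L:escape} and~\ref{L:rank}, the path $y=(b,A)$ in \eqref{e:ode} approaches
$\cC_1$ in direction, and $|y(t)|=e^{t/\pi+o(t)}$. Near $\cC_1$ the top eigenvalue $\lambda$
of $A$ and its projection $vv^\top$ are smooth functions of $y$. Let
\[
\Theta(y)=(vv^\top b,\ \lambda vv^\top),\qquad N(y)=y-\Theta(y),\qquad
\beta^2=(v^\top b)^2/\lambda^2 .
\]
On the manifold $\{N=0\}$, Lemma~\ref{L:field}(ii) and the substitution
$x=u\lambda/\sqrt{1+u^2\lambda^2}$ give
$F(y)=\big(f_1b,\ (f_1+\beta^2f_2)\lambda vv^\top\big)$, where
\begin{align*}
f_1&=\frac1\pi\int_0^1e^{-\beta^2x^2/2}\,dx=\frac1\pi-\frac{\beta^2}{6\pi}+O(\beta^4),\\
f_2&=\frac1{2\pi}\int_0^1(1-2x^2)e^{-\beta^2x^2/2}\,dx=\frac1{6\pi}+O(\beta^2).
\end{align*}
In particular $F$ is tangent to the manifold, so the $C^1$ homogeneous map
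$G(y)=DN(y)F(y)$ vanishes on it. At $y_0=(0,\lambda vv^\top)$,
\[
DG(y_0)N(y)=\pi^{-1}D^2N(y_0)[N(y),y_0]+DN(y_0)DF(y_0)N(y)=0 .
\]
The first term is zero because $DN$ is homogeneous of degree zero, and the second by
Lemma~\ref{L:field}(iii). Hence $G(y)=G(y)-G(\Theta(y))=o(|N(y)|)$ along the path. By
\eqref{e:ode}, $\dot N=o(|N|)+O(e^{-\eta t}|y|)$. Since $|y|=e^{t/\pi+o(t)}$, this gives
$N=O(e^{-\eta t}|y|)$ with a smaller $\eta$.

Therefore $\dot y=F(\Theta(y))+O(e^{-\eta t}|y|)$. Up to errors $O(e^{-\eta t})$, it follows
that
\[
\frac{d}{dt}vv^\top=0,\qquad \frac{d}{dt}\beta^2=-2f_2\beta^4,\qquad
\frac{d}{dt}\log\lambda=f_1+\beta^2f_2=\frac1\pi+O(\beta^4).
\]
The first equation shows that $vv^\top$ converges. Since $\beta\to0$, the second shows that
$\int^\infty\beta^4\,dt<\infty$. The third then shows that $\log\lambda-t/\pi$ has a finite
limit. Thus $e^{-t/\pi}z(t)\to(0,\xi\xi^\top)$ with $\xi\ne0$. This says that
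$n^\gamma\theta_n\to(0,\xi\xi^\top)$, which gives the limits for $m_n$ and $\Sigma_n$.

In the notation of the proof of Lemma~\ref{L:field},
\[
1-\acc(q_\theta)=\tfrac12\E|r_\theta(X)-r_\theta(Y)|
=\tfrac12\E|X_-^\top(b-AX_+)|+O(|\theta|^2).
\]
The leading term is continuous and positively homogeneous in $\theta$, and it equals
$|\xi|^2/\pi$ at $(0,\xi\xi^\top)$. This gives the third limit.

Finally, $\log r_n(Y_n)=O(n^{-\gamma}\log n)$, so $\alpha_{q_n}(Y_n)\to1$ by
\eqref{e:alpha}. Given the accepted states, the holding times are independent geometric
variables with these success probabilities. Their average tends to $1$ by the strong law.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:selection}]
Let $S_w$ be the level set of mass $w$. The ratio $r=q^\mu/p$ is
$r(x)=\int1\{x\in S_w\}w^{-1}\mu(dw)$. Because the sets are nested,
\[
\min\{r(x),r(z)\}=\int1\{x\in S_w\}1\{z\in S_w\}\,w^{-1}\mu(dw).
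\]
Integrating against $p(z)$ gives $\alpha_{q^\mu}(x)=\int1\{x\in S_w\}\,\mu(dw)$. Hence
$p\,\alpha_{q^\mu}=\int w\,p_w\,\mu(dw)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:exact}]
Write $a_n=\acc(g_n)$ and $u=1-w$. By Lemma~\ref{L:selection}, $g_n=q^{\mu_n}$, where
$\mu_{n+1}$ is proportional to $(1-c_nu)\mu_n$ and $c_n=1/\{1+(n+1)a_n\}$. The factor is
increasing in $w$, so $a_n\ge a_0>0$. Hence $\sup c_n<1$, $\sum c_n^2<\infty$, and
$T_n=\sum_{j<n}c_j\to\infty$. Uniformly in $n$ and $u$,
\[
\mu_n(dw)\propto\exp\{-T_nu+O(u^2)\}\,\mu_0(dw),\qquad 1-a_n=\int u\,d\mu_n .
\]

(i) By the definition of $\mu_0$, it has mass $c$ at $u=0$, and $\mu_0(0<u\le x)\sim Cx^\nu$
as $x\downarrow0$. Rescaling $u$ by $T_n$, as \citet{DM} do for Kingman's model, gives
\[
1-a_n\sim\frac{C\nu\,\Gamma(\nu+1)\,T_n^{-\nu-1}}{c+C\,\Gamma(\nu+1)\,T_n^{-\nu}}.
\]
So $a_n\to1$, whence $T_n\sim\log n$, and the result follows.

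(ii) Here $\mu_0$ has finitely many atoms, and the two smallest values of $u$ are $0$ and
$u_1$. So $1-a_n$ has the exact order $e^{-u_1T_n}$. Since $c_n\ge1/(n+2)$, this is
$O(n^{-u_1})$, and therefore $T_n=\log n+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
The upper bound in \eqref{e:alpha} gives $1-\acc(q)\ge\eps(q)$. Fix $m\ge n_0$ with
$e_m\le1/2$. Let $\cE_n=\{\eps(q_j)\le e_j\text{ for }m\le j\le n\}\in\cF_{n-1}$, and let
$\cE^{(m)}=\bigcap_n\cE_n$. Let $S$ be the first of the given sets that contains none of
$Y_0,\dots,Y_{m+1}$, and put
\[
x_n=\E_{m+1}\big[1_{\cE_n}N_n(S)\big]\big/\{n\,p(S)\}.
\]
Then $x_{m+1}=x_{m+2}=0$. Since $N_{n+2}(S)=N_{n+1}(S)+1\{Y_{n+1}\in S\}$,
Lemma~\ref{L:kernel}(ii) and \eqref{e:cells} give, for $n\ge m+1$,
\[
(n+2)x_{n+2}\le(n+1)x_{n+1}+(1+2e_n)x_n+2\beta_n
+2\,\E_{m+1}\big[1_{\cE_n}(1-r_n(Y_n))_+\big].
\]
The function $(1-r_n)_+$ is $\cF_{n-1}$-measurable, takes values in $[0,1]$, and has mean
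$\eps(q_n)$ under $p$. By Lemma~\ref{L:kernel}(i), the last expectation is at most
$e_n+e_{n-1}$ for $n\ge m+2$. For $n=m+1$ it is at most $1$. Applying Gronwall's inequality
to $\max(x_n,x_{n+1})$ gives
\[
\sup_nx_n\le\delta_m:=C\Big(\frac1m+\sum_{n\ge m}\frac{\beta_n+e_n}{n}\Big),
\]
where $C$ does not depend on $m$ or $S$. On $\cE^{(m)}$ we have $q_n(S)\to p(S)$. Along a
deterministic subsequence with $\beta_n\to0$, condition \eqref{e:cells} then gives
$\liminf N_n(S)/\{np(S)\}\ge1$. By Fatou's lemma, $\Prob(\cE^{(m)})\le\delta_m$. The events
$\cE^{(m)}$ increase with $m$ while $\delta_m\to0$, so their union has probability zero.
\end{proof}

\end{document}
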